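# A Proximal-Point Proof of the Global Convergence of Alternating Minimization for Deep Neural Network Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The deep learning alternating minimization (DLAM) algorithm of Wang, Yu, Chen and Zhao trains a relaxed neural network one block of variables at a time. Their main theorem asserts that limit points exist, that they are stationary, that the iterates converge under the Kurdyka–Łojasiewicz (KL) property, and that the squared steps are $o(1/k)$. As printed, the theorem is false, because its assumptions allow the iterates to escape to infinity. We give a short proof of its entire conclusion in every case where that conclusion is true. The key observation is that the intercept update splits DLAM into proximal point iterations on convex functions. Every limit point is then a global minimizer, and a limit point exists exactly when the objective has a minimizer. In that case the whole sequence converges and the stated rate holds, with no KL assumption.

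## 1 Introduction

Alternating minimization methods replace the nested loss of a neural network by an objective with auxiliary variables, and then update one block at a time. DLAM [1] penalizes the linear relation in each layer and relaxes each activation to a pair of inequalities. Its analysis in [1, Theorem 1] follows the usual nonconvex route: boundedness, sufficient descent, a subgradient bound for every block, and a cited KL argument.

That route meets three difficulties. **1. Boundedness.** The assumed multi-coercivity does not bound the iterates. Section 5 gives a counterexample, so the theorem cannot be proved verbatim. **2. Coupled constraints.** The activation constraint joins two blocks, so blockwise subgradients need not form a subgradient of the objective. **3. The rate.** Descent makes the squared steps summable, but a summable sequence need not be $o(1/k)$. The revised version [2] states the rate only for a running minimum.

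We avoid the nonconvex analysis altogether. The intercept update makes the residual of its layer zero. As a result, the hidden pre-activations never move, and the output performs the proximal point method on the loss. Each weight performs the same method on its regularizer, with an error bounded by a multiple of the last output step. Our contributions are as follows.

- Under the original assumptions, every limit point is a global minimizer, and hence stationary.
- If the objective has a minimizer, the whole sequence converges and its squared steps are $o(1/k)$. This condition is necessary even for a limit point to exist.
- The proof uses only elementary convexity. It needs no KL inequality, no subgradient bound for the nonconvex objective, no multi-coercivity and no quasilinearity.

Section 2 discusses earlier work, and Section 3 recalls the algorithm. Section 4 states three properties and derives the theorem from them. Section 5 gives counterexamples, and Section 6 concludes. The appendices prove the three properties in full.

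## 2 Related Work

Two lines of research are relevant.

**Alternating minimization methods for deep learning:** The closest works are [1] and its revision [2]. Their method belongs to the descent and KL framework of Attouch, Bolte and Svaiter [3] and Xu and Yin [4]. Zeng et al. [5] applied that framework to other splittings of neural networks. Xu, Bao and Xing [6] derived KL rates for several methods, including a later accelerated variant of DLAM without intercepts, which we do not treat. We know of no earlier work that reduces DLAM to proximal point iterations.

**Proximal point methods:** The convex tools used here are known, and we reprove them to keep the argument self-contained. The method is due to Martinet [7], and its convergence under summable errors to Rockafellar [8]. Monotonicity of the subgradient norms appears in Güler [9]. Davis and Yin [10] obtain $o(1/k)$ rates from summable sequences that are monotone up to errors. Finite length of proximal sequences was proved by Daniilidis, David, Durand-Cartagena and Lemenant [11], using the width argument of Manselli and Pucci [12]. Appendix C is that argument with finitely many directions, a device that is also known [13, 14].

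## 3 The DLAM algorithm

Section 3.1 recalls the objective of [1], and Section 3.2 recalls its updates.

### 3.1 Problem Formulation

Table 1: Notation

| Notation | Description |
|---|---|
| $W_l,\ b_l,\ z_l$ | Weight, intercept and pre-activation of layer $l=1,\dots,L$ |
| $a_l$ | Output of layer $l<L$; $a_0=x$ is the fixed input |
| $h_l,\ \varepsilon_l$ | Activation function and tolerance |
| $R,\ \Omega_l$ | Loss (with the labels suppressed) and regularizers |
| $X$ | All variables $(\mathbf W,\mathbf b,\mathbf z,\mathbf a)$ |

Variables are real arrays of any compatible finite sizes, with the Frobenius inner product and norm. As in the update formulas of [1], $b_l$ has the same shape as $z_l$. This covers the scalar layers of [1] and the vector layers of [2]. For $\rho>0$ and $\varepsilon_l>0$, put

$$\phi(a,W,b,z)=\tfrac\rho2\|z-Wa-b\|^2,\qquad B_l(z)=\{a:\ h_l(z)-\varepsilon_l\le a\le h_l(z)+\varepsilon_l\}.$$

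Each $B_l(z)$ is a compact box.

**Problem 1** (Problem 2 of [1]). *Minimize*

$$F(X)=R(z_L)+\sum_{l=1}^L\Omega_l(W_l)+\sum_{l=1}^L\phi(a_{l-1},W_l,b_l,z_l)+\sum_{l=1}^{L-1}\mathbb I\big(a_l\in B_l(z_l)\big).$$

Here $\mathbb I$ is $0$ when its condition holds and $+\infty$ otherwise. We call $X$ *feasible* if $a_l\in B_l(z_l)$ for all $1\le l<L$.

### 3.2 The Updates

Start from a feasible $X^0$, and fix $\nu,\mu>0$ and $\gamma>1$. Iteration $k$ performs the following steps for $l=1,\dots,L$ in turn.

**1. Update $W_l$.** Let $P$ be the linearization of $\phi(a_{l-1}^{k+1},\cdot,b_l^k,z_l^k)$ at $W_l^k$, plus $\frac12\theta_l^{k+1}\|\cdot-W_l^k\|^2$. Set

$$W_l^{k+1}=\arg\min_W\ P(W)+\Omega_l(W).\tag{1}$$

The coefficient $\theta_l^{k+1}$ is the first of $\nu,\gamma\nu,\gamma^2\nu,\dots$ for which $\phi\le P$ at the new point. Every coefficient of size at least $\rho\|a_{l-1}^{k+1}\|^2$ passes this test.

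**2. Update $b_l$.** Equation (3) of [1] is $b_l^{k+1}=b_l^k-\nabla_b\phi/\rho$, where $\nabla_b\phi=\rho(b_l^k+W_l^{k+1}a_{l-1}^{k+1}-z_l^k)$. The old intercept cancels, leaving

$$b_l^{k+1}=z_l^k-W_l^{k+1}a_{l-1}^{k+1}.\tag{2}$$

**3. Update $z_l$.** The quadratic model used in [1] has curvature $\rho$, so it equals $\phi$. Thus

$$z_l^{k+1}=\arg\min_z\ \phi(a_{l-1}^{k+1},W_l^{k+1},b_l^{k+1},z)+\begin{cases}\mathbb I(a_l^k\in B_l(z)),&l<L,\\ R(z),&l=L.\end{cases}\tag{3}$$

**4. Update $a_l$, for $l<L$.** Let $Q$ be the linearization of $\phi(\cdot,W_{l+1}^k,b_{l+1}^k,z_{l+1}^k)$ at $a_l^k$, plus $\frac12\tau_l^{k+1}\|\cdot-a_l^k\|^2$. Set

$$a_l^{k+1}=\arg\min\{Q(a):\ a\in B_l(z_l^{k+1})\},\tag{4}$$

where $\tau_l^{k+1}\ge\mu$ is chosen so that $\phi\le Q$ at the new point. This is equation (6) of [1]. Algorithm 3 of [1] implements it by an unprojected gradient step that is required to lie in the box. Such a step solves (4), so it is covered.

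The source also permits entrywise coefficients, with $\nu$ and $\mu$ positive arrays. The proof below applies to them after replacing $\mu$ by its least entry and writing (1) in the coordinates $\sqrt\nu\circ W_l$, where its coefficient is the scalar $\gamma^j$.

## 4 Convergence Analysis

Section 4.1 lists the assumptions, and Section 4.2 proves the main result.

### 4.1 Assumptions

The assumptions of [1] are the following. Our proof uses only the second.

**Assumption 1** (Multi-coercivity). *On the feasible set, $F\to\infty$ when one of $\mathbf W,\mathbf b,\mathbf z,\mathbf a$ tends to infinity in norm and the others stay fixed.*

**Assumption 2** (Convexity). *$R$ and all $\Omega_l$ are proper, closed and convex.*

**Assumption 3** (Quasilinearity). *Each $h_l$ is both quasiconvex and quasiconcave.*

Whatever the other variables are, the intercepts can be chosen to make every penalty $\phi$ vanish. Hence

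$$\inf F=\inf R+\sum_l\inf\Omega_l,\tag{5}$$

and $F$ has a minimizer exactly when $R$ and every $\Omega_l$ do. This holds, for example, for the square or hinge loss with $\ell_1$, $\ell_2$ or no regularization. It also holds when $F$ is coercive, since the same choice of intercepts then shows that $R$ and every $\Omega_l$ are coercive.

**Definition 1** (Proximal sequence). *Let $f$ be a proper closed convex function on a finite-dimensional Euclidean space. We call $(u^k)_{k\ge1}$ a proximal sequence for $f$ with errors $e^k$ if*

$$u^{k+1}-u^k=t_k(e^k-g^{k+1}),\qquad g^{k+1}\in\partial f(u^{k+1}),$$

*where the step sizes $t_k$ lie in a compact subinterval of $(0,\infty)$.*

### 4.2 Key Convergence Results

Let $(X^k)$ be generated by DLAM under Assumption 2. For $k\ge1$, write

$$\delta_k=\|z_L^k-z_L^{k-1}\|,\qquad r_l^k=z_l^k-W_l^ka_{l-1}^k-b_l^k,\qquad D_k=\|X^{k+1}-X^k\|^2.$$

Thus $D_k$ is the quantity whose rate is asserted in [1]. The first property contains everything specific to DLAM. Its proof is in Appendix A.

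**Property 1** (Decoupling). *There is a constant $C$ such that, for all $k\ge1$:*

1. *$z_l^k=z_l^0$ and $a_l^k\in B_l(z_l^0)$ for $l<L$.*
2. *$(z_L^k)$ is a proximal sequence for $R$ with zero errors and step size $1/\rho$.*
3. *$(W_l^k)$ is a proximal sequence for $\Omega_l$ with errors $\|e_l^k\|\le C\delta_k$.*
4. *$\|r_l^k\|\le\delta_k$, $\ \|a_l^{k+1}-a_l^k\|\le C\delta_k$, and $\|b_l^{k+1}-b_l^k\|\le\delta_k+C\|W_l^{k+1}-W_l^k\|$.*

The other two properties concern a single convex function. They are proved in Appendices B and C.

**Property 2** (Stability). *Let $(u^k)$ be a proximal sequence for $f$ with $\sum\|e^k\|^2<\infty$.*

1. *If $(u^k)$ has a limit point or $f$ is bounded below, then $\sum\|u^{k+1}-u^k\|^2<\infty$ and every limit point minimizes $f$.*
2. *If $f$ has a minimizer, $\sum\|e^k\|<\infty$ and $\|e^k\|=o(1/k)$, then $(u^k)$ converges and $\|u^{k+1}-u^k\|^2=o(1/k)$.*

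**Property 3** (Finite Length). *Suppose that $f$ has a minimizer. For a proximal sequence with zero errors and constant step size, the lengths $\|u^{k+1}-u^k\|$ are summable and are $o(1/k)$.*

**Theorem 1.** *Let $\rho>0$ and $\varepsilon_l>0$, let Assumption 2 hold, and run DLAM from any feasible point.*

*(a) Every limit point $X^*$ is a global minimizer of $F$. In particular, $0\in\partial F(X^*)$.*

*(b) A limit point exists if and only if $F$ has a minimizer. In that case the whole sequence converges and $D_k=o(1/k)$.*

*(c) If $F$ is merely bounded below, then $\sum D_k<\infty$ and $\min_{1\le j\le k}D_j=o(1/k)$.*

*Proof.* (a) By Property 2(1) applied to $(z_L^k)$, the point $z_L^*$ minimizes $R$ and $\sum\delta_k^2<\infty$. The errors of $(W_l^k)$ are therefore square summable, and the same property shows that $W_l^*$ minimizes $\Omega_l$. The penalties vanish at $X^*$ because $\|r_l^k\|\le\delta_k\to0$. The indicators vanish because $z_l^*=z_l^0$ and $B_l(z_l^0)$ is closed for $l<L$. So $X^*$ minimizes every term of $F$. At a minimizer, $0$ is by definition a Fréchet subgradient, and hence a limiting subgradient.

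(b) Necessity follows from (a). Conversely, suppose that $F$ has a minimizer, so that $R$ and all $\Omega_l$ do. Property 3 gives $\sum\delta_k<\infty$ and $\delta_k=o(1/k)$. By Property 1, all $z_l^k$ and $a_l^k$ have summable increments, so they converge. By Property 2(2), each $W_l^k$ converges and has squared steps $o(1/k)$. Then $b_l^k$ converges by (2). The rate follows because Property 1 gives a constant $C'$ with

$$D_k\le C'\Big(\delta_k^2+\delta_{k+1}^2+\sum_l\|W_l^{k+1}-W_l^k\|^2\Big).\tag{6}$$

(c) By (5), $R$ and all $\Omega_l$ are bounded below. Apply Property 2(1) to $(z_L^k)$ and then to each $(W_l^k)$. By (6), $\sum D_k<\infty$. Finally, $\frac k2\min_{1\le j\le k}D_j\le\sum_{j\ge k/2}D_j\to0$. ∎

Theorem 1 settles every instance of [1, Theorem 1]. If $F$ has a minimizer, all four assertions hold, including the rate for $D_k$ itself. If it has none, the first assertion fails from every starting point. In that case we claim only the weaker rate in (c), and only for $F$ bounded below.

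## 5 Counterexamples

The first example shows that the original assumptions do not supply a minimizer. The second shows that the theorem depends on the shape of the intercept in (2).

### 5.1 Objectives Without a Minimizer

Take $L=2$, scalar variables, $x=1$, $h_1(z)=\max(z,0)$ and $\Omega_l(W)=W^2$. Let

$$R(z)=\log(1+e^{-z})\qquad\text{or}\qquad R(z)=-z.$$

The first choice is the cross-entropy loss, which [1] intends to cover. Assumptions 2 and 3 clearly hold. In each of $\mathbf W,\mathbf b,\mathbf z$ separately, $F$ is bounded below by a strongly convex quadratic. For fixed $\mathbf z$, the feasible $\mathbf a$ form a bounded set. So Assumption 1 holds as well.

By Property 1,

$$z_2^{k+1}=z_2^k-R'(z_2^{k+1})/\rho .$$

Since $R'$ is continuous and negative, $z_2^k$ increases and cannot have a finite limit. Hence $(X^k)$ has no limit point.

For $R(z)=-z$, the function $F$ is proper, closed and semialgebraic, and every such function is KL [3]. Yet the sequence diverges and $D_k\ge\rho^{-2}$. Thus the existence, convergence and rate assertions of [1, Theorem 1] all fail. From $X^0=0$ the weights and $a_1$ remain zero, so the example also applies to the unprojected implementation of (4).

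### 5.2 Intercepts Shared Between Samples

One could alter the model so that several samples share one intercept, and replace (2) by minimization over that intercept. The stationarity assertion is false for this variant. The cause is the familiar stalling of coordinate methods at a nonseparable nonsmooth term [15].

Take two samples, $L=2$ and one neuron per layer. With $v=(1,-1)$, let

$$x=v,\qquad \rho=\varepsilon_1=1,\qquad h_1(z)=\max(z,0),\qquad \Omega_l(W)=W^2,\qquad R(z)=\tfrac12\|z-3v\|^2.$$

Assumptions 1–3 hold as above, and $R$ and $\Omega_l$ have minimizers. Consider

$$W_1=0,\quad b_1=2,\quad z_1=(2,2),\quad a_1=(3,1),\quad W_2=1,\quad b_2=-2,\quad z_2=2v.$$

The residuals are $r_1=0$ and $r_2=v$. The smooth part of $F$ has zero partial gradient in every block except $a_1$, where the gradient is $-v$. But $a_1$ already maximizes $\langle v,\cdot\rangle$ on its box $[1,3]^2$. Hence every update fixes this point.

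Nearby, $F$ is a smooth function plus the indicator of a convex polyhedron. Stationarity would therefore require a nonnegative derivative in every feasible direction. Moving $z_1$ and $a_1$ together along $v$ is feasible and has derivative $-\|v\|^2=-2$. The point is not stationary.

## 6 Conclusion

The intercept update reduces DLAM to proximal point iterations on the loss and the regularizers. This gives an elementary proof of the convergence theorem of [1], together with the exact condition under which it holds. It also identifies the limit. The weights minimize their regularizers, so they tend to zero under $\ell_1$ or $\ell_2$ regularization, and the intercepts then carry the fit.

# Appendix

## A Proof of Property 1

*Proof.* Every $X^k$ is feasible, by (4) and the choice of $X^0$. By (2), the penalty in (3) equals $\frac\rho2\|z-z_l^k\|^2$. For $l<L$ the point $z_l^k$ is admissible in (3), so it is the unique minimizer. This proves part 1. For $l=L$, optimality gives $\rho(z_L^k-z_L^{k+1})\in\partial R(z_L^{k+1})$, which is part 2.

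By part 1 the $a_l^k$ are bounded. The backtracking rule therefore keeps $\theta_l^{k+1}$ in a compact subinterval of $(0,\infty)$.

Let $k\ge1$. By (2), $r_l^k=z_l^k-z_l^{k-1}$, so $\|r_l^k\|\le\delta_k$. Put $s_l^k=z_l^k-W_l^ka_{l-1}^{k+1}-b_l^k$. For $l\ge2$, the point $a_{l-1}^{k+1}$ minimizes the $\mu$-strongly convex model $Q$ over a box containing $a_{l-1}^k$. Together with the test $\phi\le Q$, this gives

$$\tfrac\rho2\|r_l^k\|^2=Q(a_{l-1}^k)\ \ge\ Q(a_{l-1}^{k+1})+\tfrac\mu2\|a_{l-1}^{k+1}-a_{l-1}^k\|^2\ \ge\ \tfrac\rho2\|s_l^k\|^2+\tfrac\mu2\|a_{l-1}^{k+1}-a_{l-1}^k\|^2 .$$

For $l=1$ the input is fixed and $s_1^k=r_1^k$. So for every $l$,

$$\|s_l^k\|\le\delta_k,\qquad \|a_{l-1}^{k+1}-a_{l-1}^k\|\le\sqrt{\rho/\mu}\;\delta_k .$$

The optimality condition of (1) is Definition 1 with $t_k=1/\theta_l^{k+1}$ and $e_l^k=\rho\,s_l^k(a_{l-1}^{k+1})^T$. This proves part 3. Finally, (2) gives $b_l^{k+1}-b_l^k=s_l^k-(W_l^{k+1}-W_l^k)a_{l-1}^{k+1}$, which completes part 4. ∎

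## B Proof of Property 2

*Proof.* Every proximal sequence satisfies two inequalities for $k\ge2$. First, the subgradient inequality gives

$$f(u^{k+1})-f(u^k)\le t_k\langle g^{k+1},e^k-g^{k+1}\rangle\le\tfrac{t_k}2\big(\|e^k\|^2-\|g^{k+1}\|^2\big).\tag{7}$$

Second, put $d=g^{k+1}-g^k$. Monotonicity of $\partial f$ gives $\langle d,e^k-g^{k+1}\rangle\ge0$, so

$$\|g^{k+1}\|^2-\|g^k\|^2=2\langle d,g^{k+1}\rangle-\|d\|^2\le2\langle d,e^k\rangle-\|d\|^2\le\|e^k\|^2.\tag{8}$$

(1) Since $f$ is proper and closed, either hypothesis bounds $f(u^k)$ below along a subsequence. Summing (7) gives $\sum\|g^k\|^2<\infty$, and hence $\sum\|u^{k+1}-u^k\|^2<\infty$. For any $v$ we have $f(v)\ge f(u^k)+\langle g^k,v-u^k\rangle$. Along a subsequence tending to $u^*$, lower semicontinuity and $g^k\to0$ give $f(v)\ge f(u^*)$.

(2) For any minimizer $u^*$ we have $\langle g^{k+1},u^{k+1}-u^*\rangle\ge0$. Hence

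$$\|u^{k+1}-u^*\|\le\|u^{k+1}-u^*+t_kg^{k+1}\|\le\|u^k-u^*\|+t_k\|e^k\|.$$

The sequence is therefore bounded, and by part 1 we may take $u^*$ to be one of its limit points. For $j\ge k$,

$$\|u^j-u^*\|\le\|u^k-u^*\|+\sum_{i\ge k}t_i\|e^i\|.$$

The right side tends to zero along a subsequence of $k$, so $u^j\to u^*$.

For the rate, let $k\ge4$. Telescope (8) from $j$ to $k$, and average over the integers $j\in[k/2,k]$. This gives

$$\|g^k\|^2\le\frac2k\sum_{j\ge k/2}\|g^j\|^2+\sum_{j\ge k/2}\|e^j\|^2=o(1/k),$$

because $\sum\|g^j\|^2<\infty$ and $\|e^j\|^2=o(1/j^2)$. Therefore $\|u^{k+1}-u^k\|^2=t_k^2\|e^k-g^{k+1}\|^2=o(1/k)$. ∎

## C Proof of Property 3

*Proof.* Put $\ell_k=\|u^{k+1}-u^k\|$. By (7) and (8) with zero errors, both $f(u^{k+1})$ and $\ell_k$ are nonincreasing for $k\ge1$. It suffices to prove $\sum\ell_k<\infty$, since then $\frac k2\ell_k\le\sum_{j\ge k/2}\ell_j\to0$.

If $f(v)\le f(u^{k+1})$, the subgradient inequality gives $\langle u^k-u^{k+1},v-u^{k+1}\rangle\le0$. Equivalently,

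$$\|v-u^{k+1}\|^2+\ell_k^2\le\|v-u^k\|^2.$$

Taking $v$ to be a minimizer shows that the sequence is bounded. Taking $v=u^j$ and iterating shows that

$$\ell_k\le\|u^j-u^k\|\quad\text{and}\quad\|u^j-u^i\|\le\|u^j-u^k\|\qquad(k<i\le j).\tag{9}$$

Let $n$ be the dimension and put $c=1/(2n+2)$. Choose a finite set $N$ such that every point of the closed unit ball is within distance $c$ of $N$. For $\xi\in N$, define

$$m_k(\xi)=\inf_{j\ge k}\langle\xi,u^j\rangle .$$

Each $m_k(\xi)$ is bounded and nondecreasing in $k$. We show that step $k$ raises one of them by at least $c\ell_k$.

Fix $k$ with $\ell_k>0$, and consider the unit vectors $w_j=(u^j-u^k)/\|u^j-u^k\|$ for $j>k$. Squaring the second inequality in (9) shows that $\langle w_i,w_j\rangle\ge0$. By Carathéodory's theorem, each point of their convex hull is a convex combination of at most $n+1$ of them. If the coefficients are $\lambda_i$, its squared norm is at least $\sum\lambda_i^2\ge1/(n+1)=2c$.

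The point $p$ of least norm in the closed convex hull thus satisfies $\langle p,w_j\rangle\ge\|p\|^2\ge2c$ for all $j>k$. Choose $\xi\in N$ with $\|\xi-p\|\le c$. Then $\langle\xi,w_j\rangle\ge c$, so (9) gives $\langle\xi,u^j-u^k\rangle\ge c\ell_k$ for all $j>k$. Hence

$$m_{k+1}(\xi)\ge\langle\xi,u^k\rangle+c\ell_k\ge m_k(\xi)+c\ell_k .$$

Summing over $k$ yields

$$c\sum_k\ell_k\le\sum_{\xi\in N}\Big(\lim_{k\to\infty}m_k(\xi)-m_1(\xi)\Big)<\infty.\qquad∎$$
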